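# Risk-Averse Multi-Armed Bandits with a Learning Expert: Identification Despite Unobserved Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer from an expert that observes contexts to a risk-averse bandit learner that receives only the expert's actions and rewards. Causal bound methods model these data as independent draws from a fixed policy, and such data only bound the effect of an arm. We show that this limitation disappears when the expert is itself learning. If the worst reward is possible but not certain for each arm and context, then the law of the log of *any* no-regret expert determines every interventional distribution. It also determines the whole distribution of the hidden context-specific reward laws, which no experiment without contexts can reveal. We then construct causal bounds on the Conditional Value at Risk (CVaR) that are valid for every expert and shrink to a point as logs of a learning expert accumulate. The learner then has zero regret with high probability. For a CVaR gap $\Delta$, the number of logs required is polynomial in $1/\Delta$ if the expert has logarithmic regret, and is $\exp(\Theta(\Delta^{-\beta/(1-\beta)}))$ in the worst case if it has regret of order $T^\beta$. For asymptotically optimal experts and binary rewards, we find the exact exponent at which valid causal bounds can be guaranteed to shrink.

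## I. Introduction

A mobile health service may hold many records of the interventions that a device recommended and of how well they worked. The sensor readings behind the recommendations are often withheld. These readings affect both the action and the outcome, so they are unobserved confounders for anyone who reuses the records. Shen, Dunn and Zavlanos [1] asked how a risk-averse multi-armed bandit (MAB) learner can use such records to find the arm with the best CVaR without dangerous online exploration.

The established approach transfers intervals. Observational data bound the effect of each arm [2], and the bounds improve when the distribution of the confounder is known [3]. Zhang and Bareinboim [4] used such bounds to remove arms and clip confidence indices. This method was extended to CVaR in [1] and developed further in [5], [6]; see [7] for a recent account. The intervals do not vanish as the data grow, and an arm whose upper bound exceeds the optimal value must still be explored. Methods that achieve point identification rely on additional variables, such as instruments or proxies [8].

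A separate literature studies the trajectories of learning agents. Fan and Glynn [9] used the change of measure of Lai and Robbins [10] to show that optimized bandit algorithms stay on a wrong arm with polynomially small probability; see also [11]. Guo et al. [12] estimate rewards from the actions of specific bandit algorithms, in a model without contexts. Bunting, Diegert and Maurel [13] identify semiparametric models of learning under structural assumptions on the outcome equation.

In this work, we start from a feature of the model in [1] that its analysis does not use: the expert is a contextual bandit agent. If that agent learns, its log is not an independent sample, and the order of the entries carries information. We prove three results.

1. **Identification (Theorem 1).** The law of the log of any no-regret expert determines the distribution of the hidden reward tables. The expert's algorithm, the context space and the context distribution may all be unknown.
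2. **The number of logs needed for zero regret (Theorems 2–4).** We give finite-sample CVaR bounds that are valid whether or not the expert learns. We determine how many logs are needed to isolate the best arm, with upper and lower bounds that match up to constants in the exponent.
3. **The exact rate (Theorem 5).** For experts that attain the Lai–Robbins bound with binary rewards, the best guaranteed width from $m$ logs is $m^{-1/(1+d_x)+o(1)}$, with $d_x$ in closed form.

To our knowledge, it has not been shown before that a regret guarantee alone removes unobserved confounding. The closest works are [1], which supplies the problem, and [9], which supplies the rare events that we exploit and their tail exponents. We also borrow several ideas from causal inference. Past prescriptions serve as an instrument in [14], and bounds are intersected over the values of an instrument in [2]. An instrument that drives a treatment probability to one gives "identification at infinity" [15]. Recovering a distribution from expected maxima is familiar from the Roy model [16] and from lift zonoids [17]. Arguments of this kind normally assume sufficiently rich exogenous variation. We prove that every no-regret expert generates it.

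Section II sets up the model. Section III proves identification and constructs the causal bounds. Section IV contains the regret analysis and the lower bounds. Section V revisits the emotion regulation example of [1], and Section VI concludes.

## II. Problem Definition

There are $K\ge2$ arms, a measurable context space $\mathcal C$, and a finite reward set $\mathcal Y\subset[0,U]$ whose two smallest elements are $y_0<y_1$. An *environment* $\mathcal E=(w,r)$ consists of a context distribution $w$ and reward probabilities $r(y|x,c)$, with means $\mu(x,c)$.

Each round has a context $C_t\sim w$ and potential rewards $V_t(x)\sim r(\cdot|x,C_t)$. These are independent of the past, and the $V_t(x)$ are independent across arms given $C_t$. The expert chooses $X_t$ using $C_t$, its past observations and private randomness. It receives $Y_t=V_t(X_t)$. Its *log* is the ordered sequence $(X_t,Y_t)_{t\ge1}$.

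Let $G$ be the distribution of the random table $(r(y|x,C))_{x,y}$ for $C\sim w$. The mean of $G$ gives the interventional distributions
$$Q_x(y)=P(y\,|\,do(x))=\int r(y|x,c)\,w(dc).$$

**Assumption 1.** There is $\xi>0$ such that $\xi\le r(y_0|x,c)\le1-\xi$ for all $x$ and $c$.

Some condition of this kind is needed. If an arm always pays the largest reward in some context, a no-regret expert may never try another arm there.

We require very little of the expert. Fix a measurable policy $\sigma:\mathcal C\to[K]$. Call an environment a *$\sigma$-environment* if, in each context $c$, all arms other than $\sigma(c)$ return $y_0$ surely, while $\sigma(c)$ returns $y_0$ with probability bounded away from one, uniformly in $c$. Let
$$D^\sigma_T=|\{t\le T:X_t\ne\sigma(C_t)\}|.$$
Let $\mathcal E^\sigma$ be obtained from the true environment by making every arm other than $\sigma(c)$ return $y_0$ surely. We write $\mathbb E^\sigma$ for expectation in $\mathcal E^\sigma$, and we identify an arm $x$ with the constant policy $x$.

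**Definition 1.** The expert *learns* if $\mathbb E D_T^\sigma=o(T)$ in every $\sigma$-environment, for every $\sigma$. It has *rate $\rho$ at $\sigma$* if $\mathbb E^\sigma D_T^\sigma\le\rho(T)$ for all $T$. It has *rate $\rho$* if this holds at every $\sigma$.

In a $\sigma$-environment, each departure from $\sigma$ costs at least a constant in expectation. In $\mathcal E^\sigma$ it costs at least $\xi(y_1-y_0)$. Hence every algorithm with sublinear regret in each environment learns, and a regret bound gives a rate of the same order. For example, one copy of UCB1 [18] per context has a logarithmic rate when $\mathcal C$ is finite. On any context space, an algorithm that competes with the best fixed arm has a sublinear rate at the constant policies.

The learner does not see contexts, so arm $x$ gives it rewards with law $Q_x$. For $\alpha\in(0,1]$ and a distribution on $[0,U]$ with CDF $F$,
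$$\mathrm{CVaR}_\alpha(F)=\sup_\nu\Big\{\nu-\tfrac1\alpha\mathbb E_F(\nu-Y)^+\Big\}=\frac1\alpha\int_0^U(\alpha-F(y))^+dy.\tag{1}$$
Put $\Delta_x=\max_{x'}\mathrm{CVaR}_\alpha(Q_{x'})-\mathrm{CVaR}_\alpha(Q_x)$, and let $\Delta$ be the smallest positive gap. As in [1], the regret $R_n^\alpha$ is the expected sum of the gaps of the learner's first $n$ pulls.

The data $\tau_E=\{(X_{i,t},Y_{i,t}):i\le m,\ t\le N\}$ consist of $m$ logs from the same environment, for example one per device. The algorithm used in a log may depend on everything that happened in earlier logs. Rates are then understood conditionally on that past. We call the logs *independent* if one algorithm is started afresh in each.

**Problem 1.** Determine what the logs of an unknown learning expert identify, and how many logs the learner needs in order to achieve zero CVaR regret.

The dataset in [1] is a single sequence. Our finite-sample results apply to one sequence cut into blocks if the expert's guarantee holds anew in each block, as it does for an expert that restarts periodically. Without such a property, Theorem 4 shows that one log can be insufficient even if it is infinitely long.

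## III. Transfer Learning with Unobserved Confounders

### A. Identification of the Hidden Model

A short run of bad luck can make the true environment look like $\mathcal E^\sigma$. A learning expert must then adopt $\sigma$, whether or not $\sigma$ is good. The following standard change of measure bounds the probability of this event from below.

**Lemma 1.** Suppose Assumption 1 holds. Modify $\mathcal E$ by making the arm–context pairs in a measurable set $S$ return $y_0$ surely, and let $\mathbb E^S$ be the resulting expectation. For every expert and every nonnegative function $Z$ of $(C_t,X_t,Y_t)_{t\le T}$,
$$\mathbb E Z\ge\mathbb E^S\Big[Z\prod_{t\le T:\,(X_t,C_t)\in S}r(y_0|X_t,C_t)\Big].$$
In particular, $\mathbb EZ\ge\mathbb E^\sigma[Z\,\xi^{D_T^\sigma}]$.

*Proof.* The expert's action probabilities cancel in the likelihood ratio of the modified trajectory law to the original one. This ratio is therefore the product of $\mathbb 1\{Y_t=y_0\}/r(y_0|X_t,C_t)$ over the rounds in $S$. So the right side equals the expectation of $Z$ on the event that all these rounds return $y_0$. ∎

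For $f:[K]\times\mathcal Y\to\mathbb R$, define
$$H(f)=\int\max_x\sum_y r(y|x,c)f(x,y)\;w(dc).\tag{2}$$
This is the best value available to an agent that sees the context and has utility $f$. The log reveals this value for every $f$, although the expert pursues only its own objective.

**Theorem 1.** Suppose Assumption 1 holds and the expert learns. Then, for every strictly positive $f$,
$$\lim_{T\to\infty}\Big(\mathbb E\prod_{t=1}^Tf(X_t,Y_t)\Big)^{1/T}=H(f).\tag{3}$$
Moreover, $H$ determines $G$. Hence, if two such environment–expert pairs produce logs with the same law, they have the same $G$, even if their context spaces and algorithms differ. In particular, $P(y|do(x))$ and its CVaR are point identified.

*Proof.* Let $g(x,c)=\sum_yr(y|x,c)f(x,y)$ and $g^*(c)=\max_xg(x,c)$. Let $\sigma(c)$ be the smallest maximizing arm, and write $H=H(f)$. Given the expert's past, the expectation of $f(X_t,Y_t)$ is at most $H$. Thus the expectation in (3) is at most $H^T$.

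For the reverse bound, define an environment $\widetilde{\mathcal E}$ by
$$\tilde w(dc)=\frac{g^*(c)}{H}\,w(dc),\qquad \tilde r(y|\sigma(c),c)=\frac{r(y|\sigma(c),c)\,f(\sigma(c),y)}{g^*(c)},$$
with all other arms returning $y_0$ surely. Put $\kappa=\max f/(\xi\min f)$. Arm $\sigma(c)$ avoids $y_0$ with probability at least $1/\kappa$. So $\widetilde{\mathcal E}$ is a $\sigma$-environment, and $\widetilde{\mathbb E}D_T^\sigma=o(T)$.

Consider the likelihood ratio $L_T$ of $\widetilde{\mathcal E}$ to $\mathcal E$. A round with $X_t=\sigma(C_t)$ contributes exactly $f(X_t,Y_t)/H$. Any other round contributes at most $g^*(C_t)/(\xi H)\le\kappa f(X_t,Y_t)/H$. Therefore $\prod_tf(X_t,Y_t)\ge H^T\kappa^{-D_T^\sigma}L_T$. By Jensen's inequality,
$$\mathbb E\prod_{t\le T}f(X_t,Y_t)\ge H^T\,\widetilde{\mathbb E}\kappa^{-D_T^\sigma}\ge H^T\kappa^{-\widetilde{\mathbb E}D_T^\sigma}=H^Te^{-o(T)}.$$
This proves (3).

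Since $H(f+b)=H(f)+b$ for constants $b$, the law of the log determines $H(f)$ for every real $f$. Fix $f$ and set $S_x=\sum_yr(y|x,C)f(x,y)$. Adding a constant $b_x$ to each $f(x,\cdot)$ shows that
$$\Psi(b)=\mathbb E\max_x(S_x+b_x),\qquad b\in\mathbb R^K,$$
is determined. By dominated convergence, its right derivative in $b_K$ is
$$P(S_x-S_K\le b_K-b_x\text{ for all }x<K).$$
Hence the joint law of $(S_x-S_K)_{x<K}$ is determined, and so is the law of $\sum_{x<K}S_x-(K-1)S_K$. As $f$ varies, this sum ranges over all linear functionals of the random table. The Cramér–Wold theorem now determines $G$. ∎

Deleting the first $o(T)$ factors does not change the limit in (3). So the theorem does not rely on an initial randomized phase, and the expert may start from any context-dependent policy.

Theorem 1 gives more than unlimited online experimentation can, because the learner's own observations depend on $G$ only through its mean. If there are finitely many contexts with distinct tables, the atoms of $G$ give their number, $P(C)$ and $P(Y|X,C)$, up to relabeling. In general, $G$ gives the CVaR of $\mu(x,C)$, which is the mean outcome in the worst-off contexts. It also gives the CVaR of the conditional effect $\mu(x,C)-\mu(x',C)$, studied in [19] for observed contexts.

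The function $H$ can be estimated from finitely many logs.

**Proposition 1.** Suppose Assumption 1 holds and the expert has rate $\rho$. Let $f$ take values in $[0,1]$, let $T\le N$, and suppose $m\ge m_0=\lceil2\xi^{-4\rho(T)}\ln(2/\delta)\rceil$. With probability at least $1-\delta$,
$$-\frac{4\rho(T)}T-\frac1{\sqrt T}\ \le\ \max_{i\le m_0}\frac1T\sum_{t\le T}f(X_{i,t},Y_{i,t})-H(f)\ \le\ \sqrt{\frac{\ln(2m_0/\delta)}{2T}}.$$

*Proof.* Each summand has conditional mean at most $H(f)$. By the Azuma–Hoeffding inequality and a union bound, the upper bound fails with probability at most $\delta/2$.

Let $\sigma$ attain the maximum in (2). In $\mathcal E^\sigma$, the variables $f(\sigma(C_t),V_t(\sigma(C_t)))$ are independent, with mean $H(f)$ and variance at most $1/4$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ their average is at least $H(f)-T^{-1/2}$ and $D_T^\sigma\le4\rho(T)$. The average along the log then meets the stated lower bound.

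By Lemma 1, each log meets this lower bound in $\mathcal E$ with conditional probability at least $\xi^{-4\rho(T)}/2$. All $m_0$ logs fail with probability at most $\delta/2$. ∎

For logarithmic $\rho$, accuracy $\varepsilon$ thus takes polynomially many logs in $1/\varepsilon$. This covers the CVaR of $\mu(x,C)$, by (1), rescaling and a grid over $\nu$. Indeed, $\mathbb E(\nu-\mu(x,C))^+=H(f)$ when $f(x,y)=\nu-y$ and $f=0$ on the other arms.

### B. Causal Bound Constrained MAB

The learner may not know whether the expert learns. We now construct bounds that are valid in either case.

Fix an arm $x$. Let $D^x_{i,t}$ count the pulls of other arms in the first $t$ rounds of log $i$. For $0\le s,k<N$, select the rounds
$$I_{s,k}=\{(i,t):s<t\le N,\ D^x_{i,t-1}=k\}.$$
Let $n_{s,k}=|I_{s,k}|$, and let $o_{s,k}$ be the number of selected rounds with $X_{i,t}\ne x$. Let $F^-_{s,k}$ and $F^+_{s,k}$ be the empirical distributions of the selected rewards after these $o_{s,k}$ rewards are replaced by $0$ and by $U$, respectively. Set
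$$\Gamma=\ln(2KmN^3/\delta),\qquad b_{s,k}=\sqrt{\Gamma/(2n_{s,k})}.$$
Taking extrema over the nonempty selections, define
$$l_x=\max_{s,k}\Big\{\mathrm{CVaR}_\alpha(F^-_{s,k})-\frac U\alpha b_{s,k}\Big\},\qquad h_x=\min_{s,k}\Big\{\mathrm{CVaR}_\alpha(F^+_{s,k})+\frac U\alpha b_{s,k}\Big\},\tag{4}$$
and clip both values to $[0,U]$. These bounds can be computed in time polynomial in the size of the data. They use neither $\rho$, nor $\xi$, nor any knowledge of the contexts.

**Theorem 2.** For every environment and every expert, with probability at least $1-\delta$,
$$l_x\le\mathrm{CVaR}_\alpha(Q_x)\le h_x\quad\text{for all }x.$$

*Proof.* Whether a round belongs to $I_{s,k}$ is decided by earlier rounds, and $V_{i,t}(x)$ is independent of those rounds. Hence the selected potential rewards, taken in order, form an initial segment of an i.i.d. sequence with law $Q_x$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [20], the empirical CDF of the first $j$ terms is uniformly within $\sqrt{\Gamma/(2j)}$ of the true CDF, except with probability $2e^{-\Gamma}$. Take a union bound over $x$, $s$, $k$ and $j\le mN$.

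The empirical law of the selected potential rewards lies between $F^-_{s,k}$ and $F^+_{s,k}$ in stochastic order. By (1), CVaR is monotone in this order and is $(U/\alpha)$-Lipschitz in the uniform distance between CDFs. The claim follows. ∎

We transfer these bounds with the elimination rule of [1], [4].

> **Algorithm 1: Transfer from ordered logs**
>
> **Input:** data $\tau_E$, risk level $\alpha$, reward range $U$, confidence parameter $\delta$.
> 1. Compute $l_x$ and $h_x$ by (4) for each arm.
> 2. Remove each arm with $h_x<\max_{x'}l_{x'}$. If no arm remains, restore all arms.
> 3. Run any CVaR bandit algorithm, such as CVaR-UCB [21], on the remaining arms.

By Theorem 2, all optimal arms survive with probability at least $1-\delta$, whatever the expert does.

## IV. Regret Analysis

We first show that the bounds (4) are narrow whenever a small fraction of the logs rarely depart from arm $x$.

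**Lemma 2.** Fix $x$, $a\in(0,1)$, and integers $\Lambda,T$ with $1\le\Lambda\le T$ and $2\le T\le N$. Suppose that in every log, $a^{D^x_{i,T}}$ has expectation at least $e^{1-\Lambda}$ given all that happened in earlier logs. If $m\ge\Gamma Te^\Lambda$, then with probability at least $1-\delta/K$,
$$h_x-l_x\le\frac{22\,U\Lambda}{\alpha(1-a)T}.$$

*Proof.* Let $\phi_t=\sum_ia^{D^x_{i,t}}$. This sequence is nonincreasing, and $\phi_0=m$. Put $p=e^{1-\Lambda}$. Since $e^{-z}\le1-(1-1/e)z$ on $[0,1]$, successive conditioning gives $\mathbb Ee^{-\phi_T}\le e^{-(1-1/e)mp}$. Therefore
$$P(\phi_T<mp/e)\le e^{-(1-2/e)mp}\le e^{-\Gamma}\le\delta/K.$$
From now on assume that $\phi_T\ge me^{-\Lambda}\ge\Gamma T$. The rest of the proof is deterministic.

Let $\ell=\lfloor T/\Lambda\rfloor\ge T/(2\Lambda)$. The product of the ratios $\phi_{(j+1)\ell}/\phi_{j\ell}$ over $0\le j<\Lambda$ is at least $e^{-\Lambda}$. So some $s=j\ell$ satisfies $\phi_{s+\ell}\ge\phi_s/e$. For this $s$, and with $\theta=2e\Lambda/((1-a)T)$,
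$$\sum_ka^kn_{s,k}=\sum_{t=s}^{N-1}\phi_t\ge\frac{\ell\phi_s}e\ge\frac{\phi_s}{(1-a)\theta},\qquad\sum_ka^ko_{s,k}=\frac{\phi_s-\phi_N}{1-a}\le\frac{\phi_s}{1-a}.$$
It follows that $\sum_ka^k(2\theta n_{s,k}-o_{s,k})\ge\phi_s/(1-a)$. Since $\sum_ka^k\le1/(1-a)$, some $k$ satisfies
$$2\theta n_{s,k}-o_{s,k}\ge\phi_s\ge\Gamma T.$$
For this selection, $o_{s,k}/n_{s,k}\le2\theta$ and $b_{s,k}^2\le\theta/T\le\theta^2$. By (1) and (4),
$$h_x-l_x\le\frac U\alpha\Big(\frac{o_{s,k}}{n_{s,k}}+2b_{s,k}\Big)\le\frac{4U\theta}\alpha.$$
Finally, $8e<22$. ∎

**Theorem 3.** Suppose Assumption 1 holds and the expert has rate $\rho$ at the constant policies. Let $T\le N$ and $\Lambda=1+\lceil\rho(T)\ln(2/\xi)\rceil$, and suppose $m\ge\Gamma Te^\Lambda$. With probability at least $1-\delta$,
$$h_x-l_x\le\frac{44\,U\Lambda}{\alpha T}\quad\text{for all }x.\tag{5}$$
If the right side is less than $\Delta/2$, then with probability at least $1-2\delta$, Algorithm 1 never pulls a suboptimal arm. In particular, $R_n^\alpha\le2\delta nU$.

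*Proof.* The bound (5) is trivial if $\Lambda>T$ or $T=1$. Otherwise, Lemma 1 and Jensen's inequality give, for each log,
$$\mathbb E\,2^{-D_T^x}\ge\mathbb E^x(\xi/2)^{D_T^x}\ge(\xi/2)^{\rho(T)}\ge e^{1-\Lambda}.$$
Apply Lemma 2 with $a=1/2$ to every arm. If all intervals are valid and shorter than $\Delta/2$, every suboptimal arm has its upper bound below the lower bound of an optimal arm. Step 2 then keeps exactly the optimal arms. ∎

When $\rho(T)=o(T)$, a suitable $T$ exists and does not depend on $n$. Taking $N=T$ and $\delta=n^{-2}$, we see that $O(\ln n)$ logs give regret at most $2U/n$. This includes the instances where the causal bounds of [1] overlap and its regret guarantee is logarithmic.

The next theorem shows that the exponential dependence on $\rho$ is necessary. This holds even if $P(C)$ is known and the logs are infinitely long.

**Theorem 4.** For each $\alpha\in(0,1]$ there is $\gamma>0$ with the following property. Let $\rho$ be nondecreasing, let $\rho(T)/T$ be nonincreasing with limit zero, and suppose $\rho(T)\ge\gamma^{-1}\ln(eT)$. For $0<\Delta\le\gamma$, put
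$$T_\Delta=\max\{T:\rho(T)\ge80\Delta T\}.$$
There are two environment–expert pairs, each with two arms, three equally likely contexts and binary rewards, such that:

(i) Assumption 1 holds with $\xi=\alpha/5$, both CVaR gaps equal $\Delta$, and the best arms differ.

(ii) Both experts have rate $\rho$, and they have sublinear regret in every environment on these contexts.

(iii) Given $m\le\gamma e^{\gamma\rho(T_\Delta)}$ independent infinite logs, every rule misidentifies the best arm with probability at least $3/8$ for one of the pairs. Every learner has $R_n^\alpha\ge\gamma\min\{n\Delta,1/\Delta\}$ for one of the pairs.

*Proof.* We take $\gamma\le1/1200$ and decrease it as needed. Implied constants depend only on $\alpha$.

*The environments.* In $\mathcal E_\pm$, the probabilities of reward $0$ in the three contexts are $\alpha p^\pm$ for arm 1 and $\alpha q$ for arm 2, where
$$p^\pm=\big(\tfrac14,\tfrac12,\tfrac34\pm3\Delta\big),\qquad q=\big(\tfrac12,\tfrac34,\tfrac14\big).$$
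By (1), the two CVaRs are $1/2\mp\Delta$ and $1/2$. This gives (i). In both environments, the best contextual policy $\sigma^*$ plays arm 1 in the first two contexts and arm 2 in the third. Let $\mathcal E_0$ and $p^0$ correspond to $\Delta=0$.

Represent a randomized policy by its probabilities $\pi\in[0,1]^3$ of playing arm 1. The law of $(X,Y)$ is determined by the inner products of $\pi$ with $(1,1,1)$, $p^\pm$ and $q$. The vector $v=(-2,1,1)$ is orthogonal to $(1,1,1)$ and $q$, and $v\cdot p^0=3/4$. Define
$$\Phi_\pm(\pi)=\pi\mp\frac{4\Delta\pi_3}{1\pm4\Delta}\,v.$$
Then $p^\pm\cdot\Phi_\pm(\pi)=p^0\cdot\pi$. So whenever $\Phi_\pm(\pi)\in[0,1]^3$, playing it in $\mathcal E_\pm$ gives the same law of $(X,Y)$ as playing $\pi$ in $\mathcal E_0$. Moreover, $\|\Phi_\pm(\pi)-\pi\|_\infty\le10\Delta$, and $\Phi_\pm$ fixes $\sigma^*=(1,1,0)$.

*The experts.* Call round $t$ a test round if fewer than $\rho(t)/4$ test rounds precede it. By induction, using the monotonicity of $\rho(t)$ and $\rho(t)/t$, the number $k(t)$ of test rounds up to $t$ satisfies
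$$\min\{t,\rho(t)/4\}\le k(t)\le\rho(t)/4+1.$$
The expert for $\mathcal E_\pm$ plays $\Phi_\pm(\pi_t)$, where $\pi_t$ is chosen as follows.

- In a test round, $\pi_t=(1/2,1/2,1/2)$.
- In any other round $t\le T_\Delta$, UCB1 selects one of the eight deterministic policies, using only the rewards from rounds of this kind. In each context, $\pi_t$ follows the selected policy with probability $1-10\Delta$.
- In any other round $t>T_\Delta$, $\pi_t=\sigma^*$.

In each case $\Phi_\pm(\pi_t)\in[0,1]^3$.

The expert also has an alarm. In each test round, for each context $c$, it records
$$W_c=\mathbb 1\{C=c\}\,\frac{Y\,(2\cdot\mathbb 1\{X=\sigma^*(c)\}-1)}{P(X|c)},$$
where $P(X|c)\ge1/4$ is its own action probability. In any environment these records are i.i.d. over test rounds and satisfy $|W_c|\le4$. Their mean is $w(c)$ times the advantage of $\sigma^*(c)$ over the other arm. After each round $t\ge T_\Delta$, the alarm rings if the average of some $W_c$ is below $\alpha/24$. The expert then switches permanently to a fresh run of UCB1 over the eight deterministic policies, played exactly.

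*Proof of (ii).* By Hoeffding's inequality, an average of $k$ records deviates from its mean by $\alpha/24$ in a given direction with probability at most $e^{-\gamma_1k}$, where $\gamma_1>0$ depends only on $\alpha$. In any environment where $\sigma^*$ is suboptimal, some $W_c$ has negative mean. The expected number of rounds of the third kind is then at most $\sum_te^{-\gamma_1k(t)}$, which is $O(1)$ if $\gamma\le\gamma_1/8$.

Up to time $T$, the expected number of departures from the selected policy in rounds of the second kind is at most $20\Delta\min\{T,T_\Delta\}\le\rho(T)/4$. Hence, in every environment, the regret is at most $\rho(T)/2+O(1)$ plus the regrets of the two runs of UCB1. This is sublinear.

In $\mathcal E_\pm^\sigma$, policy $\sigma$ beats every other deterministic policy by at least $1/15$. After the perturbations, its margin is at least $1/15-40\Delta\ge1/30$. UCB1 selects an option with gap $g$ at most $8g^{-2}\ln T+5$ times in expectation [18]. The same count therefore gives
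$$\mathbb E^\sigma D_T^\sigma\le\rho(T)/2+O(\ln(eT))\le\rho(T)$$
for small $\gamma$.

*Proof of (iii).* With the alarm disabled, $\pi_t$ is the same function of the visible past for both experts. Their logs then have exactly the same law.

In $\mathcal E_\pm$, every $W_c$ has mean at least $\alpha/12$. Also $\rho(T_\Delta)<80\Delta(T_\Delta+1)\le T_\Delta$, so $k(T_\Delta)\ge\rho(T_\Delta)/4$. The probability that the alarm ever rings is therefore at most
$$3\sum_{k\ge\rho(T_\Delta)/4}e^{-\gamma_1k}=O\big(e^{-\gamma_1\rho(T_\Delta)/4}\big).$$
For small $\gamma$, the two laws of the $m$ logs are within $1/4$ in total variation. This gives the error probability $3/8$.

Online, only arm 1 differs between the environments, and its Kullback–Leibler (KL) divergence is at most $32\Delta^2$ per pull. Put $n'=\min\{n,\lfloor1/(256\Delta^2)\rfloor\}$. By Pinsker's inequality, giving the learner $n'$ samples of each arm in advance adds at most $1/4$ to the total variation. In each of the first $n'$ rounds, its two error probabilities thus sum to at least $1/2$. The two regrets sum to at least $\Delta n'/2$. ∎

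**Corollary 1.** Fix $\alpha$ and $\xi\le\alpha/5$, and consider two arms with binary rewards. Let $m^*(\Delta)$ be the least number of independent logs, of unrestricted length, that identifies the best arm with probability at least $2/3$ whenever Assumption 1 holds, the gap is at least $\Delta$, and the expert has rate $\rho$. For sufficiently large $B$, as $\Delta\to0$,
$$\ln m^*(\Delta)=\begin{cases}\Theta\big(B\ln(1/\Delta)\big),&\rho(T)=B\ln(eT),\\[2pt] \Theta\big(\Delta^{-\beta/(1-\beta)}\big),&\rho(T)=BT^\beta,\quad0<\beta<1.\end{cases}$$

*Proof.* Theorem 4 gives $\ln m^*=\Omega(\rho(T_\Delta))$. For the upper bound, apply Theorem 3 with $\delta=1/6$ and $N=T=T_{\gamma'\Delta}+1$, for a small constant $\gamma'$. Since $T\le e^{\rho(T)}$, this gives $\ln m^*=O(\rho(T))$. Both bounds have the stated order. ∎

For optimal experts we can find the exact exponent. Let $\mathcal Y=\{0,1\}$, let $\mathcal C$ be finite with all $w(c)>0$, and write $\mathrm{kl}$ for the Bernoulli KL divergence. Consider the environments with means in $[0,1)$ and a unique best arm in each context. Call an expert *efficient* if, in each of them, it plays every suboptimal pair $(x',c)$ at most
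$$\frac{(1+o(1))\ln T}{\mathrm{kl}\big(\mu(x',c),\max_{x''}\mu(x'',c)\big)}$$
times in expectation by round $T$. This is the Lai–Robbins bound [10]. One copy of KL-UCB per context is efficient [22, Theorem 2].

**Theorem 5.** Suppose the true means lie in $(0,1)$ and are distinct within each context. Let $x$ be suboptimal in at least one context, and define
$$d_x=\sum_c\ \sum_{x':\,\mu(x',c)>\mu(x,c)}\frac{\ln(1-\mu(x',c))}{\ln(1-\mu(x,c))}\ >1.\tag{6}$$
Fix $\delta\in(0,1/2)$ and $\eta>0$, and consider $m$ independent logs.

(a) For every efficient expert, the bounds (4) with $N=m$ satisfy
$$h_x-l_x\le m^{-1/(1+d_x)+\eta}$$
with probability at least $1-\delta$, for all large $m$.

(b) Suppose $Q_x(0)<\alpha$. There is an efficient expert with the following property. Take any interval, computed from $m$ infinite logs, that covers $\mathrm{CVaR}_\alpha(Q_x)$ with probability at least $1-\delta$ for every environment and expert. On this expert's logs, its length is at least
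$$m^{-1/(1+d_x)-\eta}$$
with probability at least $1-2\delta-o(1)$.

Part (b) rests on the next lemma. It shows that, for such intervals, a small change in $Q_x$ can be detected only in rounds where the visible past makes arm $x$ almost certain.

**Lemma 3.** Suppose rewards are binary and Assumption 1 holds. For any expert, let $e_t=P(X_t\ne x\mid(X_s,Y_s)_{s<t})$. For $0<\varepsilon\le\xi^K/4$, there is another environment–expert pair with $Q_x'(1)=Q_x(1)+\varepsilon$ such that the laws $P,P'$ of the infinite logs satisfy
$$\mathrm{KL}(P\|P')\le\frac{4\varepsilon^2}\xi\sum_{t\ge1}P(e_t<\varepsilon\xi^{-K}).$$

*Proof.* For a visible history $h$ of positive probability, let $J_h(x',v)=P(X_t=x',V_t=v\mid h)$. View this as a matrix with rows $x'\in[K]$ and columns $v\in\{0,1\}^K$. Its column sums do not depend on $h$. Since $X_t$ and $V_t$ are independent given $h$ and $C_t$,
$$J_h(x',0)\ge\xi^KP(X_t=x'\mid h).$$
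Form $J_h'$ by moving total mass $\varepsilon$, within rows, from column $0$ to the column of the $x$th unit vector. There are two cases.

If $e_t\ge\varepsilon\xi^{-K}$, use only rows $x'\ne x$. They contain enough mass, and the law of $(X_t,V_t(X_t))$ does not change.

Otherwise $e_t<1/4$, and row $x$ contains enough mass. Using that row moves visible mass $\varepsilon$ from $(x,0)$ to $(x,1)$. Both outcomes have probability at least $3\xi/4$ before the move and at least $\xi/2$ after it. The chi-square bound on KL divergence gives at most $4\varepsilon^2/\xi$.

The column sums of $J_h'$ form a distribution $w'$ that does not depend on $h$. In the new environment, the context is $v\sim w'$ and arm $x'$ pays $v(x')$. The new expert draws its arm from $J_h'(\cdot\mid v)$, and acts arbitrarily where this is undefined. Then $Q'_x(1)=Q_x(1)+\varepsilon$, and the chain rule for KL divergence gives the bound. ∎

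*Proof of Theorem 5.* (a) Let $S$ consist of the pairs $(x',c)$ in (6). Once these pairs return $0$ surely, $x$ is the unique best arm in every context. Since $\mathrm{kl}(0,\mu)=-\ln(1-\mu)$, efficiency gives
$$\mathbb E^S\sum_{t\le T:\,(X_t,C_t)\in S}\ln\frac1{r(0|X_t,C_t)}\le(d_x+o(1))\ln T,\qquad\mathbb E^SD_T^x=O(\ln T).$$
Take $a=1-1/\ln T$. Lemma 1 and Jensen's inequality yield $\mathbb Ea^{D_T^x}\ge T^{-d_x-o(1)}$.

We may assume that $\eta$ is small. Put $T=\lfloor m^{1/(1+d_x)-\eta/2}\rfloor$. For large $m$, Lemma 2 applies with $\Lambda=(d_x+o(1))\ln T$. It gives width $O((\ln T)^2/T)$, which proves (a).

(b) *The expert.* Keep one copy of KL-UCB for each context. A copy first pulls each arm once. At its step $u$, it then pulls an arm with the largest index
$$\max\{z:i\,\mathrm{kl}(\hat\mu,z)\le\ln u+3\ln\ln u\},$$
where $i$ and $\hat\mu$ are that arm's sample count and sample mean. The *leader* of a copy is the arm it has pulled most often, with ties broken in a fixed order.

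In round $t$, the expert plays a uniformly random arm with probability $\zeta_t=1/((t+2)\ln(t+2))$. Otherwise it tosses a fair coin. On heads, it advances the copy for the current context. On tails, it plays that copy's leader without updating the copy.

*The probability of a wrong leader.* The following tail exponent is that of [9]. We include a proof in the form we need. Fix a context and a suboptimal arm. Choose $z$ above its mean and below the means of all better arms. Generate the rewards of each arm from its own i.i.d. sequence.

Suppose this arm leads after $j$ steps, with $j$ large. It was pulled for the $\lceil j/K\rceil$th time at some step $u\in[j/K,j]$. Except with probability $e^{-\Omega(j)}$, its index at that step was below $z$. Every better arm then had an index below $z$. So each better arm has an $i\ge1$ such that the mean $\hat\mu_i$ of its first $i$ rewards satisfies
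$$\hat\mu_i<z,\qquad i\,\mathrm{kl}(\hat\mu_i,z)\ge\ln(j/K).\tag{7}$$

For a better arm with mean $\mu'$, put $\lambda=\ln(1-\mu')/\ln(1-z)>1$. The function $\nu\mapsto\mathrm{kl}(\nu,\mu')-\lambda\,\mathrm{kl}(\nu,z)$ is concave, vanishes at $0$, and is nonnegative at $z$. It is therefore nonnegative on $[0,z]$. By Chernoff's bound, (7) holds for a given $i$ with probability at most
$$\min\{(j/K)^{-\lambda},\,e^{-i\,\mathrm{kl}(z,\mu')}\}.$$
The sum over $i$ is $O(j^{-\lambda}\ln j)$. These events are independent across the better arms, so their probabilities multiply.

Before round $t$, the copy for context $c$ has made at least $w(c)t/4$ steps, except with exponentially small probability. The step counts are independent of the reward sequences, and the copies are independent given these counts. This has two consequences.

First, in every environment in the definition of efficiency, the probabilities of a suboptimal leader are summable over $t$, because $\lambda>1$. Also $\sum_{t\le T}\zeta_t=o(\ln T)$. So the expert is efficient.

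Second, in the true environment, letting each $z$ decrease to $\mu(x,c)$ gives
$$P(x\text{ leads in every context at round }t)\le t^{-d_x+o(1)}.\tag{8}$$

*The information in the log.* Let $w_{\min}=\min_cw(c)$. Given the expert's whole past, the probability of $X_t\ne x$ is always at least $\zeta_t/2$. It is at least $w_{\min}/4$ unless $x$ leads in every context. Hence $e_t\ge\zeta_t/2$. Moreover, on any visible history with $e_t<w_{\min}/8$, the event in (8) has conditional probability at least $1/2$.

As $\varepsilon\to0$, it follows that $P(e_t<\varepsilon\xi^{-K})$ is zero for $t\le\varepsilon^{-1+o(1)}$ and is at most $2t^{-d_x+o(1)}$ afterwards. Since $d_x>1$, Lemma 3 gives
$$\mathrm{KL}(P\|P')\le\varepsilon^{1+d_x-o(1)}.$$
Choose $\varepsilon=m^{-1/(1+d_x)-\eta}$. The divergence between the two laws of $m$ logs tends to zero, and so does their total variation distance. Because $Q_x(0)<\alpha$, the two CVaRs differ by $\varepsilon/\alpha\ge\varepsilon$. Under the true law, a valid interval contains both values with probability at least $1-2\delta-o(1)$. ∎

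## V. Numerical Example

We evaluate our formulas on the emotion regulation model of [1]. The values below are calculations, not simulation results. A user is moving with probability $0.12$, and this context is hidden from the learner. The arms are seeking advice (S1) and accepting one's feelings (S2).

| | S1 | S2 |
|---|---|---|
| Success probability when moving | 0.10 | 0.30 |
| Success probability when stationary | 0.55 | 0.45 |
| $\mathrm{CVaR}_{0.75}$ of the reward | 0.328 | 0.243 |
| Causal bounds reported in [1] | $[0.29,\,0.45]$ | $[0,\,0.4]$ |
| $d_x$ | 3.39 | 1.34 |
| Width exponent $1/(1+d_x)$ | 0.228 | 0.428 |
| $\mathrm{CVaR}_{0.25}$ of $\mu(x,C)$ | 0.334 | 0.378 |

With the fixed expert policy of [1], the upper bound for S2 exceeds the optimal value, so these bounds cannot remove S2. If the devices run any no-regret algorithm, Theorem 3 removes S2 once enough sufficiently long logs are available. If they run KL-UCB, the two widths shrink with at least the exponents in the table.

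The last row shows what else Theorem 1 provides. Judged by the mean outcome in its worst quarter of contexts, S2 is the safer intervention. Online experiments cannot discover this. An environment with a single context and success probabilities $0.496$ and $0.432$ gives the same online data and the opposite ranking.

## VI. Conclusion

We showed that the logs of a no-regret expert identify both the effects of the arms and their variation across hidden contexts. We constructed CVaR bounds that are valid for every expert and give zero regret with high probability once enough logs of a learning expert are available. We also determined the order of the logarithm of the number of logs required, and the exact convergence exponent for efficient experts.

The method needs time-ordered logs from a common environment with independent contexts. Its guarantees come from rare logs, so the data requirement can be large when there are many contexts or the expert's regret guarantee is weak. Theorems 4 and 5 show that this cost cannot be avoided in general.

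## References

[1] Y. Shen, J. Dunn and M. M. Zavlanos, "Risk-averse multi-armed bandits with unobserved confounders: A case study in emotion regulation in mobile health," arXiv:2209.04356, 2022.

[2] C. F. Manski, "Nonparametric bounds on treatment effects," *American Economic Review*, 1990.

[3] A. Li and J. Pearl, "Bounds on causal effects and application to high dimensional data," *AAAI*, 2022.

[4] J. Zhang and E. Bareinboim, "Transfer learning in multi-armed bandits: A causal approach," *IJCAI*, 2017.

[5] N. Sharma, S. Basu, K. Shanmugam and S. Shakkottai, "Bandits with mean bounds," arXiv:2002.08405.

[6] X. Gong, W. You and J. Zhang, "Efficient transfer learning via causal bounds," arXiv:2308.03572.

[7] E. Bareinboim, J. Zhang and S. Lee, "An introduction to causal reinforcement learning," arXiv:2606.24160, 2026.

[8] S. Chen, Y. Wang, Z. Wang and Z. Yang, "A unified framework of policy learning for contextual bandit with confounding bias and missing observations," arXiv:2303.11187, 2023.

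[9] L. Fan and P. W. Glynn, "The fragility of optimized bandit algorithms," arXiv:2109.13595.

[10] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, 1985.

[11] S. Panda and S. Agrawal, "Regret tail characterization of optimal bandit algorithms with generic rewards," arXiv:2604.14876, 2026.

[12] W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar and A. Pananjady, "Learning from an exploring demonstrator: Optimal reward estimation for bandits," arXiv:2106.14866.

[13] J. Bunting, P. Diegert and A. Maurel, "Heterogeneity, uncertainty and learning: Semiparametric identification and estimation," working paper, 2023.

[14] M. A. Brookhart, P. S. Wang, D. H. Solomon and S. Schneeweiss, "Evaluating short-term drug effects using a physician-specific prescribing preference as an instrumental variable," *Epidemiology*, 2006.

[15] J. J. Heckman, "Varieties of selection bias," *American Economic Review*, 1990.

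[16] J. J. Heckman and B. E. Honoré, "The empirical content of the Roy model," *Econometrica*, 1990.

[17] G. Koshevoy and K. Mosler, "Lift zonoids, random convex hulls and the variability of random vectors," *Bernoulli*, 1998.

[18] P. Auer, N. Cesa-Bianchi and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, 2002.

[19] N. Kallus, "Treatment effect risk: Bounds and inference," arXiv:2201.05893.

[20] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, 1990.

[21] A. Tamkin, R. Keramati, C. Dann and E. Brunskill, "Distributionally-aware exploration for CVaR bandits," *NeurIPS Workshop on Safety and Robustness in Decision Making*, 2019.

[22] A. Garivier and O. Cappé, "The KL-UCB algorithm for bounded stochastic bandits and beyond," *COLT*, 2011.
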